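# False Maxima of Likelihood in Large Phylogenetic Trees: The Discrete Gamma Model

Claude

*Autonomous unpublished manuscript*

Maximum likelihood (ML) trees are found by hill climbing, although the likelihood can have several maxima. The classical examples use data that fit no tree well, so it has been natural to trust hill climbing when the model is correct. We show that this trust is misplaced for the standard model of rate variation, the discrete gamma model with four categories. We consider true trees of any shape, in the limit where the total length is large and is carried by short edges. For every known reversible rate matrix and every gamma shape, data that fit the model exactly then have a false maximum, at which the tree is too long by a constant factor. A valley separates this maximum from the true one in the space of all trees, and its depth per site is proportional to the tree length. Local changes of edge lengths and topology cannot cross it without descending. Such a maximum also exists when the gamma shape is estimated and, with the shape fixed, for sequences of polynomial length. For two-state characters, there are true trees for which the search then ends on a wrong topology, even if it starts on the right one.

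**Key words:** maximum likelihood, multiple optima, rates across sites, discrete gamma model, tree search.

## Introduction

Most phylogenies are now estimated by maximum likelihood, and most analyses let the substitution rate differ among sites. The usual device is that of Yang (1994), which replaces a gamma distribution of rates by four equally probable categories. The likelihood is then improved by small changes to the edge lengths, the topology and the gamma shape until no further gain is found.

Statistical guarantees for ML concern the global maximum, whereas this procedure returns a local one. The distinction would matter little if false maxima were confined to unusual data. We therefore consider the most favorable data possible: arbitrarily long sequences generated by the model being fitted.

### Previous Work

Steel (1994) showed that a single tree can have two ML points. Chor et al. (2000) found four-taxon data for which the best tree has isolated multiple optima, or whole curves of them. They deliberately chose data far from any tree, and they expected a unique optimum for data close to a tree. That expectation agrees with the simulations of Rogers and Swofford (1999). Chor et al. explicitly left aside the effect of richer models. They also asked how the likelihood surface and its zones of attraction look for realistic data.

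Later negative results again use specially built alignments. They include multimodality in one edge length (Dinh and Matsen 2017) and hardness of fine approximation on a fixed tree (Foroughmand-Araabi and Goliaei 2026). For data generated by the model, the published theorems we know are positive. With two states, a single rate and short edges, Clancy, Lyu, and Roch (2025) proved that the expected log likelihood is concave in a box about the truth whose size does not depend on the tree. For Gaussian trees, the truth is the only interior stationary point (Dagan, Kandiros, and Daskalakis 2022).

Two ideas that we use come from other work. First, on a large tree a single site reveals its own rate (Mossel and Roch 2013). Second, a well-separated mixture can have a false maximum at which one fitted component serves several true ones, as Jin et al. (2016) proved for Gaussian mixtures. Our limiting problem is a constrained form of clustering under the Poisson divergence (Banerjee et al. 2005).

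Overlong trees have been reported in Bayesian analyses, where multiple peaks were among the explanations considered (Brown et al. 2010; Rannala, Zhu, and Yang 2012). Ferretti et al. (2024) found that the discrete gamma model inflates edge lengths in large data sets. We do not claim that the maxima found here explain those observations.

### Our Work

We prove that under the discrete gamma model a false maximum is present for *every* sufficiently large tree whose length is carried by short edges, in the sense of Definition 1. No special topology, rate matrix or gamma shape is needed.

The cause is simple. If the tree is stretched, sites move into slower categories, and the stretched tree is then the best fit for those categories. The difficulty is to show that no gradual deformation undoes this, among all edge lengths and all topologies. We use an entropy argument to show that any tree with a competitive likelihood splits into small pieces that nearly tile the true tree. These pieces give a bound on the likelihood that is sharp to first order.

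*Background and Definitions* fixes the model, and *Results and Discussion* states the theorems. *Methods* derives the likelihood bound and gives the proofs. *Conclusions* discusses their limits.

## Background and Definitions

Characters take values in a finite set of at least two states. They evolve by an irreducible reversible rate matrix $Q$ with stationary distribution $\pi$. We write $\kappa_s=-Q_{ss}$ and normalize so that $\sum_s\pi_s\kappa_s=1$. The matrix $Q$ is known throughout.

A *weighted tree* $\tau$ is an unrooted binary tree on $n$ labeled leaves with edge lengths $q_e\in[0,\infty]$. Its total length is $|\tau|$, and $r\tau$ is the tree with all lengths multiplied by $r$. The probability of the site pattern $\psi$ is $P_\tau(\psi)$.

Let $G_\alpha$ be the quantile function of the gamma distribution with shape $\alpha$ and mean 1. The category rates and the pattern probabilities of the discrete gamma model are

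$$r_j(\alpha)=4\int_{(j-1)/4}^{j/4}G_\alpha(u)\,du,\qquad S_{\tau,\alpha}=\frac14\sum_{j=1}^4P_{r_j(\alpha)\tau}.$$

We call $(\tau,\alpha)$ a *candidate*, and we omit $\alpha$ when it is clear.

**Notation 1.** The true tree $\tau^*$ has positive finite edge lengths $q_e^*$, total length $\Lambda$ and mean edge length $\lambda=\Lambda/(2n-3)$. The true shape is $\alpha^*$. We put $\rho_i=r_i(\alpha^*)$, $P_i^*=P_{\rho_i\tau^*}$ and $S^*=S_{\tau^*,\alpha^*}$. A random site has true category $I$ and pattern $X$.

For data that fit the model exactly, maximizing the likelihood means minimizing the *deficit*

$$\Delta(\tau,\alpha)=\frac1\Lambda\,\mathbb E\ln\frac{S^*(X)}{S_{\tau,\alpha}(X)}\ \ge 0 .$$

This is the log likelihood lost per site and per unit of tree length. It vanishes at the truth.

**Definition 1.** A sequence of true trees is *dense* if $\Lambda\to\infty$, $\lambda\to0$, and, for each fixed $\delta>0$, the edges longer than $\lambda^{1-\delta}$ have total length $o(\Lambda)$.

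The last condition holds, for example, if no edge exceeds a fixed multiple of the mean. There is no condition on the topology, no lower bound on individual edges, and no relation between the speeds of the two limits.

**Definition 2.** For $\zeta>0$, a *$\zeta$-step* consists of the following changes, in order:

1. At most $\Lambda$ tree bisection and reconnection (TBR) moves, with arbitrary lengths for the edges they create.
2. A change of the edge lengths from $q$ to $q'$ with $\sum_e|\min(q_e,1)-\min(q'_e,1)|\le\zeta\Lambda$.
3. If $\alpha$ is being estimated, a change of $\alpha$ by at most $\zeta$.

Nearest-neighbor interchanges and subtree regrafts are TBR moves. Since $\Lambda\to\infty$, one step can combine many such moves with arbitrary changes to many edge lengths.

## Results and Discussion

### Main Results

**Theorem 1.** *Let $\alpha$ be held at its true value $\alpha^*>0$. There are constants $x_0>1$ and $D_0>0$, depending only on $\alpha^*$, with the following property. Fix $Q$ and $\varepsilon>0$, and let $\gamma,\zeta>0$ be sufficiently small. Far enough along any dense sequence, there is a compact set $\mathcal I$ of weighted trees such that:*

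*(a) the stretched true tree $x_0\tau^*$ lies in $\mathcal I$ and has deficit at most $D_0+o(1)$;*

*(b) every tree in $\mathcal I$ has length at least $(x_0-\varepsilon)\Lambda$ and deficit at least $D_0-o(1)$;*

*(c) every tree outside $\mathcal I$ that is one $\zeta$-step from a tree in $\mathcal I$ has deficit greater than $D_0+\gamma$.*

We call $\mathcal I$ an *island*. Its best tree cannot be improved by any $\zeta$-step, yet it falls short of the truth by about $D_0\Lambda$ in log likelihood per site. To leave the island, a search must first give up about $\gamma\Lambda$ more. In the same way, the best member of $\mathcal I$ with the true topology is a false local maximum of the edge-length problem on the true tree.

Estimating the shape does not remove the difficulty.

**Theorem 2.** *Let $\alpha$ be estimated along with the tree. For every $\alpha^*>0$, there are $\alpha_0>0$, $x_0>1$ and $D_0>0$ for which the conclusions of Theorem 1 hold, with $\mathcal I$ a set of candidates containing $(x_0\tau^*,\alpha_0)$.*

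Nor are infinite sequences needed. For $c$ independent sites, let $\hat\Delta$ be the deficit with the expectation replaced by the average over the sites.

**Theorem 3.** *In the setting of Theorem 1, let $c\ge(n\ln n)^2$. The following holds with probability tending to 1. We have $\hat\Delta(x_0\tau^*)\le D_0+o(1)$. Moreover, along every sequence of $(\zeta/2)$-steps that starts at $x_0\tau^*$ and keeps $\hat\Delta\le D_0+\gamma/2$, all trees have length at least $(x_0-2\varepsilon)\Lambda$ and $\hat\Delta\ge D_0-o(1)$.*

Finally, the error need not be confined to the edge lengths.

**Theorem 4.** *For the symmetric two-state model and every $\alpha^*>0$, there is a dense sequence with the following property. If $\gamma$ is small enough, then eventually every tree in the island of Theorem 1 that has the true topology can be strictly improved by one $\zeta$-step.*

Thus, a search that starts at $x_0\tau^*$, accepts only improving steps, and stops only when there are none can stop only at a wrong topology. This happens with the correct model, unlimited data and the correct starting topology.

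### Where the False Maxima Lie

Let $d(a\|b)=a\ln(a/b)-a+b$ be the relative entropy between Poisson distributions with means $a$ and $b$. An *allocation* is a map $f$ that sends each true category $i$ to a fitted category $f(i)$. The function $\frac14\sum_id(\rho_i\|xr_{f(i)}(\alpha))$ has its unique minimum at

$$x(\alpha)=\frac4{\sum_ir_{f(i)}(\alpha)} .$$

Denote the minimum value by $D_f(\alpha)$.

**Definition 3.** The allocation $f$ is *stable at $\alpha$* if, for each $i$, the index $f(i)$ is the unique minimizer of $d(\rho_i\|x(\alpha)r_j(\alpha))$ over $j$.

**Proposition 1.** *Let $f$ be stable at $\alpha_0$. Suppose either that $\alpha$ is held at $\alpha_0$, or that $\alpha$ is estimated and $\alpha_0$ is a strict local minimum of $D_f$. Then the conclusions of Theorem 1 hold for an island containing $(x_0\tau^*,\alpha_0)$, where $x_0=x(\alpha_0)$ and $D_0=D_f(\alpha_0)$.*

Islands can therefore be located from the category rates alone. For example, at $\alpha=\alpha^*=1$ the rates are $0.137$, $0.477$, $1$ and $2.386$. The allocation $(1,1,2,3)$ is stable, with $x_0\approx2.28$ and $D_0\approx0.026$. The two slowest true categories are merged, the fastest fitted category is almost unused, and the tree is more than twice its true length.

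## Methods

Throughout, $\alpha$ lies in a fixed compact set $J\subset(0,\infty)$. A candidate is *plausible* if its deficit is at most a fixed constant, which will be $D_0+1$. Constants may depend on $Q$, $\alpha^*$, $J$ and this bound. All $o(1)$ terms are uniform over the candidates and the collections of leaf sets under discussion.

### Disjoint Subtrees and the Likelihood Function

The *span* of a set $B$ of at least two leaves is the smallest subtree containing $B$. Root the tree anywhere, and call the vertex of the span nearest the root its *top*. Let $Y_B=1$ if the pattern is not constant on $B$, and let $Y_B=0$ otherwise.

**Lemma 1.** *Let the span of $B$ have length $t$, and condition on the state $s$ at its top.*

*(a) The number $N$ of substitutions in the span satisfies $\Pr(N=1)=\kappa_st+O(t^2)$ and $\mathbb E[N;N\ge2]=O(t^2)$. If $N=1$, then $Y_B=1$.*

*(b) There are constants $c_0,C>0$ with $c_0\min(t,1)\le\Pr(Y_B=1)\le C\min(t,1)$.*

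*Furthermore, if several sets $B$ have vertex-disjoint spans, and $F_B\ge0$ depends only on the pattern on $B$, then*

$$\mathbb E\prod_BF_B\le\prod_B\max_s\mathbb E[F_B\mid\text{the top of }B\text{ has state }s].\tag{1}$$

*Proof.* Substitutions can be generated by thinning a Poisson process of rate $\kappa_{\max}$, and every edge of the span separates $B$. This gives (a) and the upper bound in (b). It also gives the lower bound when $t\le2t_0$, for a small constant $t_0$.

Suppose that $t>2t_0$. If two leaves of $B$ are at least $t_0$ apart, they differ with probability bounded below, because all entries of $e^{uQ}$ are bounded below for $u\ge t_0/2$. Otherwise, adding leaves one at a time produces a subset whose span has length in $[t_0,2t_0]$, and we apply (a) to that subset. Both bounds hold whatever the state at the top of the smaller span.

For (1), take a set whose top is farthest from the root. No other span meets the subtree below that top. Apply the Markov property there and use induction. □

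By Definition 1 and a diagonal argument, we can choose $\omega\to\infty$ with $\ln\omega=o(\ln(1/\lambda))$ such that the true edges longer than $\omega\lambda$ have total length $o(\Lambda)$. Put

$$k=\lceil\omega^2\rceil,\qquad\eta=2k\omega^4\lambda=\lambda^{1-o(1)} .$$

Write $a_B$ for the length of the span of $B$ in $\tau^*$, and $q_B$ for the length of its span in the candidate $\tau$.

**Definition 4.** A *packing* for $\tau$ is a collection of leaf sets $B$, each with at least two leaves and with $a_B\le\eta$, whose spans in $\tau$ are vertex-disjoint. Its *defect* is the total length of the edges of $\tau^*$ that lie in none of their spans in $\tau^*$.

The spans of a packing may overlap in the true tree. The next lemma shows that for a plausible candidate, of any topology, they can be chosen to tile it almost exactly.

**Lemma 2.** *For a plausible candidate, every packing has $\sum_Ba_B\le(1+o(1))\Lambda$, and some packing has defect $o(\Lambda)$.*

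*Proof.* The endpoints of a true edge $e$ differ with probability at most $q^*_e$. Bound the entropy of $X$ by that of the root state plus the conditional entropy of each vertex given its parent. By concavity, the result is at most $\Lambda\ln(1/\lambda)+O(\Lambda)$. Hence a plausible candidate satisfies

$$-\mathbb E\ln S_\tau(X)\le(1+o(1))\Lambda\ln(1/\lambda).\tag{2}$$

Consider any sets $B$ with vertex-disjoint spans in $\tau$, and put $\bar q_B=\min(q_B,1)$. The probability of a pattern is at most the probability of its indicators $Y_B$. Applying Lemma 1 in each category gives

$$S_\tau(\psi)\le\prod_B\min(1,C\bar q_B)^{Y_B(\psi)}\,e^{-c_1\bar q_B(1-Y_B(\psi))} .$$

Suppose that the true probability of $Y_B=1$ is at least $u_B$ and is bounded away from 1. Then $B$ contributes to the expected negative logarithm at least

$$u_B\ln\frac1{C\bar q_B}+c_2\bar q_B\ \ge\ u_B\Big(\ln\frac1{u_B}-C'\Big).$$

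Together with (2), this yields

$$\sum_Bu_B\Big(\ln\frac1{u_B}-C'\Big)\le(1+o(1))\Lambda\ln(1/\lambda).\tag{3}$$

For a packing, Lemma 1(a) allows $u_B=(1-O(\eta))a_B$, and then $\ln(1/u_B)\ge(1-o(1))\ln(1/\lambda)$. This proves the first claim.

For the second, root $\tau$ at a leaf. Repeatedly choose a lowest vertex with at least $k$ remaining leaves below it, and remove those leaves as one group. Any leaves left at the end form a last group. There are at most $n/k+1$ groups, each has fewer than $2k$ leaves, and their spans in $\tau$ are vertex-disjoint.

Call a group *wide* if two of its leaves are more than $\omega^4\lambda$ apart in $\tau^*$. Choose one such pair from each wide group. The pair differs with probability at least a constant times $\omega^4\lambda$, and it agrees with probability at least $\sum_s\pi_s^2$. By (3), there are $O(n/\omega^4)$ wide groups. Break them into single leaves. We now have a partition of the leaves into $m=O(n/\omega^2)$ parts, and the parts with at least two leaves form a packing.

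An uncovered edge of $\tau^*$ divides no part. It is therefore determined by the split it induces on a set of $m$ representatives, one from each part. There are at most $2m$ such splits. The defect is thus at most $2m\omega\lambda+o(\Lambda)=o(\Lambda)$. □

Fix $\xi\to0$ such that the packing just constructed has defect at most $(\xi-7\eta)\Lambda$. We call any packing with defect at most $\xi\Lambda$ a *frame*. Let $m_e$ count the sets of a frame whose true spans contain $e$. By Lemma 2, every frame of a plausible candidate satisfies

$$\sum_Ba_B=(1+o(1))\Lambda,\qquad\sum_{e:\,m_e\ge2}m_eq_e^*=o(\Lambda).\tag{4}$$

Fix a constant $M>1$ and define

$$d_M(a\|b)=\max_{1/M\le z\le M}\,[a\ln z-(z-1)b].$$

This function is nonnegative and homogeneous of degree one. It is convex and Lipschitz in $b$, and it equals $d(a\|b)$ when $1/M\le a/b\le M$.

Given a frame, put $b_B=\min(q_B,\sqrt\eta)$. Fix one leaf in each $B$, and let $\kappa_B(\psi)$ be the value of $\kappa$ at the state of that leaf. Define

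$$W_{ij}(\psi)=\frac1\Lambda\sum_B\kappa_B(\psi)\,d_M(\rho_ia_B\|r_jb_B),\qquad p_j(\psi)=\frac{P_{r_j\tau}(\psi)}{4S_\tau(\psi)} .$$

Thus $p_j$ is the posterior probability that the candidate gives to category $j$.

**Lemma 3.** *For every frame of a plausible candidate,*

$$\mathbb E\sum_jp_j(X)W_{Ij}(X)\le\Delta+o(1).$$

*Proof.* Fix $i$ and $j$. Let $z_B$ attain the maximum in $d_M(\rho_ia_B\|r_jb_B)$, and put

$$\Phi=\sum_B\Phi_B,\qquad\Phi_B=Y_B\ln z_B-(z_B-1)\kappa_Br_jb_B .$$

We first bound $e^\Phi$ under $P_{r_j\tau}$. If $q_B>b_B$, then $a_B/b_B\le\sqrt\eta$, so $z_B=1/M<1$. Let $L$ be a large constant, and condition on the state $s$ at the top of $B$. If $q_B\le L\sqrt\eta$, Lemma 1(a) gives

$$\mathbb Ee^{\Phi_B}=1+(z_B-1)\kappa_sr_j(q_B-b_B)+O(q_B^2)\le1+C\sqrt\eta\,b_B .$$

If $q_B>L\sqrt\eta$, Lemma 1(b) gives $\Pr(Y_B=1)\ge\kappa_{\max}r_jb_B$, and hence $\mathbb Ee^{\Phi_B}\le1$. Set $R=C\sqrt\eta\sum_Bb_B$. By (1), the mean of $e^{\Phi-R}$ under $P_{r_j\tau}$ is at most 1.

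Write $Z_{ij}=\ln(P_i^*/P_{r_j\tau})$, and let $\mathbb E_i$ denote expectation given $I=i$. Changing measure gives $\mathbb E_ie^{\Phi-R-Z_{ij}}\le1$. Therefore

$$\mathbb E_i(\Phi-R-Z_{ij})_+\le1.\tag{5}$$

Next we evaluate $\Phi$ under the truth. We have

$$\Phi-\Lambda W_{ij}=\sum_B(Y_B-\rho_i\kappa_Ba_B)\ln z_B .$$

For a true edge $e$, let $\tilde N_e$ be the number of substitutions on $e$ minus $\rho_i$ times the integral of $\kappa$ along $e$. These are martingale increments. They are uncorrelated, with mean zero, variance $\rho_iq_e^*$ and $\mathbb E_i|\tilde N_e|\le2\rho_iq_e^*$.

By Lemma 1(a), replacing $Y_B-\rho_i\kappa_Ba_B$ by the sum of $\tilde N_e$ over the true span of $B$ causes a mean absolute error $O(a_B^2)$. These errors total $O(\eta\Lambda)$. After the replacement, the edges with $m_e=1$ contribute $O(\sqrt\Lambda)$ in mean absolute value, by the variance bound. Those with $m_e\ge2$ contribute $o(\Lambda)$, by (4). Thus

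$$\mathbb E_i|\Phi-\Lambda W_{ij}|=o(\Lambda).\tag{6}$$

Taking $z=1/M$ in the definition of $d_M$ shows that $\sum_Bb_B\le C\Lambda(1+W_{ij})$ for every pattern. Hence (5) and (6) imply

$$Z_{ij}/\Lambda\ge(1-o(1))W_{ij}-R_{ij},\qquad\text{where }R_{ij}\ge0\text{ and }\mathbb E_iR_{ij}=o(1).$$

Finally, summing over the indices with $p_j>0$,

$$\ln\frac{P_i^*}{S_\tau}=\sum_jp_j\big(Z_{ij}+\ln(4p_j)\big)\ge\sum_jp_jZ_{ij}.$$

Since $S^*\ge P_i^*/4$, it follows that $\Lambda\Delta\ge\mathbb E\sum_jp_jZ_{Ij}-\ln4$. The lemma follows because $\Delta$ is bounded. □

We also need a bound in the other direction.

**Lemma 4.** *If $\tau$ has the true topology and positive finite edge lengths, then for any allocation $f$,*

$$\Delta(\tau,\alpha)\le D_f(\alpha)+\frac1\Lambda\sum_ed\big(q_e^*\,\|\,q_e/x(\alpha)\big)+\frac{\ln4}\Lambda .$$

*Proof.* Regard each edge as having unit duration, with its length as a rate multiplier. The relative entropy between the full substitution histories on $\rho_i\tau^*$ and $r_j\tau$ is then $\sum_ed(\rho_iq_e^*\|r_jq_e)$, because $\sum_s\pi_s\kappa_s=1$. Passing to leaf patterns cannot increase it. Now use convexity of relative entropy, the bound $S_\tau\ge P_{r_{f(i)}\tau}/4$, and the identity

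$$\frac14\sum_id(\rho_ia\|r_{f(i)}b)=aD_f(\alpha)+d\big(a\|b/x(\alpha)\big).\tag{7}$$

This proves the lemma. □

### Proofs

**Proof of Proposition 1.** If $\alpha$ is held fixed, let $J=\{\alpha_0\}$. Otherwise, let $J$ be an interval centered at $\alpha_0$, so small that on $J$ the allocation $f$ is stable, $|x(\alpha)-x_0|\le\varepsilon/2$, and $D_f$ has its only minimum at $\alpha_0$. Choose $M$ so that all ratios $\rho_i/(x(\alpha)r_j(\alpha))$ with $\alpha\in J$ lie in $[2/M,M/2]$.

For a plausible candidate and one of its frames, define

$$A=\mathbb E\big[1-p_{f(I)}(X)\big],\qquad\theta=\frac{\sum_B|b_B-x(\alpha)a_B|}{\sum_Ba_B},\qquad\bar W=\mathbb E\,W_{If(I)}(X).$$

The quantity $A$ measures how far the candidate departs from the allocation $f$, and it does not depend on the frame. The *distortion* $\theta$ measures how far the frame departs from a uniform stretching. We show that, when the deficit is near $D_0$, each controls the other.

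The function $u\mapsto\frac14\sum_id_M(\rho_i\|r_{f(i)}u)$ is convex. By (7), it equals $D_f(\alpha)+d(1\|u/x(\alpha))$ for $x(\alpha)/2\le u\le2x(\alpha)$. It is therefore at least $D_f(\alpha)+h(|u-x(\alpha)|)$ for all $u\ge0$, where $h(t)=c_3t^2/(1+t)$ and $c_3>0$ is small. The function $h$ is convex and increasing, and $\mathbb E_i\kappa_B=1$. Jensen's inequality and (4) give

$$\bar W\ge(1-o(1))\big(D_f(\alpha)+h(\theta)\big).\tag{8}$$

Every pattern has $W_{if(i)}\le4\kappa_{\max}\bar W$. Lemma 3 therefore gives

$$(1-4\kappa_{\max}A)\,\bar W\le\Delta+o(1).\tag{9}$$

For $j\ne f(i)$, stability and the Lipschitz property give

$$d_M(\rho_ia_B\|r_jb_B)-d_M(\rho_ia_B\|r_{f(i)}b_B)\ge c_4a_B-C|b_B-x(\alpha)a_B| .$$

Hence there are constants $\mu>0$ and $0<\theta_0\le\varepsilon/2$ such that $\theta\le\theta_0$ implies $W_{ij}\ge W_{if(i)}+\mu$ for every pattern and every $j\ne f(i)$. By Lemma 3 and (8),

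$$\theta\le\theta_0\quad\Longrightarrow\quad D_f(\alpha)+\mu A\le\Delta+o(1).\tag{10}$$

Choose $\beta>0$, and then $\gamma\in(0,1/2)$, so small that

$$D_0+2\gamma<(1-4\kappa_{\max}\beta)\big(D_0+h(\theta_0/2)\big),\qquad2\gamma\le\mu\beta .$$

If $\alpha$ is estimated, require also that $D_f>D_0+2\gamma$ on $J$ outside its middle half. Define

$$\mathcal I=\{(\tau,\alpha):\ \alpha\in J,\ \Delta\le D_0+\gamma,\ A\le\beta\}.$$

There are finitely many topologies, $\Delta$ is continuous with values in $[0,\infty]$, and $A$ is continuous where $\Delta$ is finite. So $\mathcal I$ is compact.

*Part (a).* Lemma 4 bounds the deficit of $(x_0\tau^*,\alpha_0)$ by $D_0+o(1)$. Each of its frames has $b_B=x_0a_B$, so $\theta=0$. By (10), $A=o(1)$, and the candidate lies in $\mathcal I$.

*Part (b).* By (8), (9) and the choice of constants, every frame of a member of $\mathcal I$ has $\theta<\theta_0/2$. Then (10) gives $\Delta\ge D_0-o(1)$, and it places $\alpha$ in the middle half of $J$ when $\alpha$ is estimated. Moreover,

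$$|\tau|\ge\sum_e\min(q_e,1)\ge\sum_Bb_B\ge(x(\alpha)-\theta)\sum_Ba_B\ge(x_0-\varepsilon)\Lambda.\tag{11}$$

*Part (c).* Let $(\tau',\alpha')$ be a plausible candidate one $\zeta$-step from $(\tau,\alpha)\in\mathcal I$. For small $\zeta$ we have $\alpha'\in J$. Take a frame of $\tau$ with defect at most $(\xi-7\eta)\Lambda$.

A TBR move deletes, merges or subdivides at most seven edges. At each move, discard the sets whose spans contain one of these edges. The other spans are untouched. At most $7\Lambda$ sets are discarded in all, each of true length at most $\eta$, so the remaining sets form a frame of $\tau'$.

The change of edge lengths alters the numbers $b_B$ by at most $\zeta\Lambda$ in total. The new distortion is therefore at most

$$\theta_0/2+\zeta+|x(\alpha')-x(\alpha)|+o(1),$$

which is less than $\theta_0$ for small $\zeta$. By (10),

$$\mu A(\tau',\alpha')\le\Delta(\tau',\alpha')-D_0+o(1).\tag{12}$$

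If $\Delta(\tau',\alpha')\le D_0+\gamma$, this gives $A\le\beta$, so $(\tau',\alpha')\in\mathcal I$. □

It remains to find stable allocations for every gamma shape. Put $g_j=r_{j+1}-r_j$.

**Lemma 5.** *The ratios $r_{j+1}/r_j$ and $g_{j+1}/g_j$ are nonincreasing in $\alpha$.*

*Proof.* Van Zwet (1964) proved that $G_\alpha\circ G_{\alpha'}^{-1}$ is convex when $\alpha<\alpha'$. This map vanishes at 0, so both $G_\alpha/G_{\alpha'}$ and $G'_\alpha/G'_{\alpha'}$ are nondecreasing.

The ratio $r_j(\alpha)/r_j(\alpha')$ is a weighted mean of $G_\alpha/G_{\alpha'}$ over the $j$th quarter of $(0,1)$. It is therefore nondecreasing in $j$.

Next, $g_j(\alpha)=\int_0^1 G'_\alpha(u)k_j(u)\,du$, where $k_j(u)=(1-|4u-j|)_+$. So $g_j(\alpha)/g_j(\alpha')$ is the mean of $G'_\alpha/G'_{\alpha'}$ under the density proportional to $G'_{\alpha'}k_j$. These densities increase with $j$ in the likelihood ratio order, so this ratio is nondecreasing in $j$ as well. □

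We use Lemma 5 with the values in table 1. They follow from $r_j=1+H_{j-1}-H_j$, where $H_0=H_4=0$, $H_j=4y_j^\alpha e^{-y_j}/\Gamma(\alpha+1)$, and $y_1,y_2,y_3$ are the quartiles of the gamma distribution with unit scale. For $\alpha=4$, these quartiles are $2.53532$, $3.67206$ and $5.10943$. The last row comes from the normal limit, whose quarter means are $\pm0.32466$ and $\pm1.27111$.

**Table 1. Category rates and their gaps**

| $\alpha$ | $r_1$ | $r_2$ | $r_3$ | $r_4$ | $g_1:g_2:g_3$ |
|---|---|---|---|---|---|
| 1 | 0.1370 | 0.4768 | 1.0000 | 2.3863 | 0.3398 : 0.5232 : 1.3863 |
| 4 | 0.4544 | 0.7752 | 1.0844 | 1.6860 | 0.3208 : 0.3092 : 0.6016 |
| $\to\infty$ | 1 | 1 | 1 | 1 | 0.9464 : 0.6493 : 0.9464 |

Let $\operatorname{Lm}(a,b)=(b-a)/\ln(b/a)$ be the logarithmic mean, which is at least $\sqrt{ab}$. For $a<b$,

$$d(\rho\|a)<d(\rho\|b)\iff\rho<\operatorname{Lm}(a,b).\tag{13}$$

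**Proof of Theorem 1.** Here $\rho_i=r_i$. Put

$$D(x)=\frac14\sum_i\min_jd(r_i\|xr_j).$$

This function is continuous, is positive for $x\ne1$, and tends to infinity with $x$.

At a local minimum $x_0$ of $D$, every optimal allocation $f$ must satisfy $x_0=4/\sum_ir_{f(i)}$. Two allocations that differ in just one category cannot both do so. The optimal allocation is therefore unique, and it is stable. By Proposition 1, it suffices to show that $D$ decreases somewhere on $(1,\infty)$.

Put $t_j=r_{j+1}/\operatorname{Lm}(r_j,r_{j+1})$, so that

$$0<t_j-1\le\sqrt{1+g_j/r_j}-1\le\frac{g_j}{2r_j}.\tag{14}$$

By (13), an optimal allocation has $f(i)\le i$ when $x>1$, and $f(j+1)\le j$ when $x>t_j$. Take a nonempty $K\subseteq\{1,2,3\}$ and put $g=\sum_{j\in K}g_j$. For $x>\max_{j\in K}t_j$, the one-sided derivatives of $D$ are at most $(4-g)/4-1/x$. It is therefore enough to find $K$ with

$$t_j-1<\frac g{4-g}\qquad\text{for all }j\in K.\tag{15}$$

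In each of the following cases, the numerical bounds come from Lemma 5 and table 1.

*Case 1: $\alpha\ge4$.* Take $K=\{1,2,3\}$, so that $4-g=2r_1+r_2+r_3$. We have

$$\tfrac23g_1\le g_2\le g_1\le g_3<g_1+g_2,\qquad s:=g_1/r_1\le0.71 .$$

For $j=3$, the right side of (15) exceeds $2g_3/(4r_3)$. For $j=2$, it is at least $3g_2/(4r_2)$, because $4-g=4r_2-2g_1+g_2$. Both bounds suffice by (14). For $j=1$, it is at least

$$\frac{2g_1+g_2}{4r_1+2g_1+g_2}\ge\frac{2s}{3+2s}>\sqrt{1+s}-1 ,$$

where the last inequality is equivalent to $s^2<3/4$.

*Case 2: $1\le\alpha\le4$.* Take $K=\{2,3\}$, so that $4-g=r_1+2r_2+r_3$. We have

$$g_3\ge1.9g_2,\qquad4-g\le4.7r_2,\qquad4-g\le3r_3,\qquad g_2>r_3/4 .$$

For $j=2$, the right side of (15) is at least $2.9g_2/(4.7r_2)>g_2/(2r_2)$. For $j=3$, put $s=g_3/r_3$. The right side exceeds $(s+\frac14)/3$, which is at least $\sqrt{1+s}-1$ by the inequality of arithmetic and geometric means.

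*Case 3: $\alpha\le1$.* Take $K=\{3\}$. We have $s:=g_3/r_3\ge1.386$ and $4-g=r_1+r_2+2r_3\le2.62r_3$. The quantity

$$\frac{t_3-1}s=\int_0^1\frac{1-u}{1+us}\,du$$

decreases with $s$, and it is less than $0.36$ at $s=1.386$. Since $0.36<1/2.62$, (15) holds. □

**Proof of Theorem 2.** Take $f=(1,1,1,2)$, and put $\bar\rho=(\rho_1+\rho_2+\rho_3)/3$.

The ratio $r_2/r_1$ tends to 1 as $\alpha\to\infty$. It tends to infinity as $\alpha\to0$, because $G_\alpha(u)/u^{1/\alpha}$ is increasing and hence $r_1+r_2\ge2^{1+1/\alpha}r_1$. Being analytic and nonincreasing, it is strictly decreasing. So there is a unique $\alpha_0$ with $r_2(\alpha_0)/r_1(\alpha_0)=\rho_4/\bar\rho$.

At $\alpha_0$ we have $x_0=4/(3r_1+r_2)>1$, $x_0r_1=\bar\rho$ and $x_0r_2=\rho_4$. The sum $\sum_{i\le3}d(\rho_i\|b)$ has its unique minimum at $b=\bar\rho$. Hence $\alpha_0$ is the unique minimizer of $D_f$, and $D_0=\frac14\sum_{i\le3}d(\rho_i\|\bar\rho)>0$.

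By (13), $f$ is stable at $\alpha_0$ provided that $\rho_3<\operatorname{Lm}(\bar\rho,\rho_4)$. Write $\bar\rho=(1-u)\rho_3$ and $\rho_4=(1+v)\rho_3$. The condition becomes

$$v-\ln(1+v)>-u-\ln(1-u).\tag{16}$$

Here $v/u=3g_3/(g_1+2g_2)$, evaluated at $\alpha^*$. Lemma 5 and table 1 give

$$u\le0.29,\ \ v\ge1.26u\quad(\alpha^*\ge4),\qquad\qquad u\le\tfrac23,\ \ v\ge1.9u\quad(\alpha^*\le4).$$

The left side of (16) increases with $v$. For fixed $v/u$, after division by $u^2$, the left side decreases with $u$ and the right side increases. It is thus enough to check the two extreme points. At the first, the left side exceeds $0.0539$ and the right side is below $0.0525$. At the second, the corresponding bounds are $0.448$ and $0.432$. Proposition 1 now applies. □

**Proof of Theorem 3.** Obtain $\tau^+$ from $\tau$ by rounding each length up to a positive multiple of $1/n$, except that lengths above $(\ln n)^2$ become infinite. We have $e^{(t+u)Q}\ge e^{-\kappa_{\max}u}e^{tQ}$ entrywise, and $e^{tQ}$ converges exponentially fast. Hence $S_\tau\le CS_{\tau^+}$ for every pattern. There are $e^{O(n\ln n)}$ rounded trees, and each gives every pattern probability at least $e^{-U}$, where $U=O(n\ln n)$.

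Fix a rounded tree and put $Z=\ln(S^*(X)/S_{\tau^+}(X))$. Then $Z\le U$ and $\mathbb Ee^{-Z}\le1$. Taylor's formula gives, for $0<u\le1/2$,

$$\mathbb Ee^{-uZ}\le\exp\big(-u\,\mathbb EZ+Cu^2U(\mathbb EZ+\Lambda)\big).$$

Take $\delta=\Lambda^{-1/3}$ and $u=\delta/(2CU)$. By Markov's inequality, the average of $c$ copies of $Z$ falls below $\mathbb EZ-\delta(\mathbb EZ+\Lambda)$ with probability at most $\exp(-c\Lambda^{1/3}/(4CU))$. A union bound shows that, with probability tending to 1,

$$(1-o(1))\Delta(\tau^+)\le\hat\Delta(\tau)+o(1)\qquad\text{for all }\tau.\tag{17}$$

Rounding changes the capped lengths $\min(q_e,1)$ by at most 2 in total. It therefore turns a $(\zeta/2)$-step into a $\zeta$-step, and $(x_0\tau^*)^+$ is one $\zeta$-step from $x_0\tau^*$. By (17) and Theorem 1(c), the rounded sequence stays in $\mathcal I$. The two lower bounds follow from (11), (17) and Theorem 1(b).

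For $x_0\tau^*$ itself, the entrywise inequality above gives $\ln(S^*/S_{x_0\tau^*})\le C\Lambda$. The negative part of this logarithm has a bounded second moment, so its variance is $O(\Lambda^2)$. Chebyshev's inequality and Theorem 1(a) give the upper bound. □

**Proof of Theorem 4.** Let $f$ be the stable allocation of Theorem 1, and write $r'_i=r_{f(i)}$. We first show that these rates produce long-branch attraction (Felsenstein 1978) on four taxa. For a true quartet $\sigma^*$ and a fitted quartet $\sigma$, put

$$F(\sigma)=\frac14\sum_i\sum_\psi P_{\rho_i\sigma^*}(\psi)\ln P_{r_i'\sigma}(\psi).$$

Let $\sigma^*$ be the star with pendant lengths $tu_1,\dots,tu_4$, where $u=(2,1,2,1)$, and let $t\to0$. Let $\sigma$ maximize $F$ on the topology $(12)(34)$.

Compare $\sigma$ with $x_0\sigma^*$, as in Lemma 4. This shows that the average relative entropy of $P_{\rho_i\sigma^*}$ with respect to $P_{r'_i\sigma}$ is at most $6tD_0$. Lemma 1(b) then forces $|\sigma|=O(t)$. Suppose that the pendant and interior lengths of $\sigma/t$ converge to $v_1,\dots,v_4$ and $v_5$ along a subsequence. By (7), the five split patterns of these edges contribute to that relative entropy at least

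$$t\Big(6D_0+\sum_{l=1}^4d(u_l\|v_l/x_0)+v_5/x_0-o(1)\Big).$$

Hence the pendant lengths of $\sigma$ are $(x_0+o(1))tu_l$, and its interior length is $o(t)$.

Keep these pendant lengths, and let $s_i(\nu)$ be the probability of the split pattern $\nu$ on the resulting star at rate $r'_i$. Insert an interior edge with split $\chi=ab|cd$ and length $z=o(t)$. This multiplies $s_i(\nu)$ by

$$1+\frac{1-e^{-2r_i'z}}2\Big(\frac{s_i(\nu\triangle\chi)}{s_i(\nu)}-1\Big),$$

where $\triangle$ is the symmetric difference of splits (compare Lemma 1 of Chor et al. 2000).

Put $U_\chi=u_au_b+u_cu_d$. The constant pattern changes $F$ by $-(1+o(1))z/x_0$. The pattern $\chi$ has true probability $(1+o(1))\rho_i^2t^2U_\chi$ and fitted probability $s_i(\chi)=(1+o(1))(x_0r_i't)^2U_\chi$. Every other pattern has true probability $O(t)$ and a bounded ratio $s_i(\nu\triangle\chi)/s_i(\nu)$, so it contributes $o(z)$. With $z=t^2U_\chi y$, the total gain is

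$$t^2U_\chi\big(V(y)+o(1+y)\big),\qquad V(y)=\frac14\sum_i\rho_i^2\ln\Big(1+\frac y{x_0^2r_i'}\Big)-\frac y{x_0}.$$

The Cauchy–Schwarz inequality gives $\frac14\sum_i\rho_i^2/r'_i>x_0$, with strict inequality because $D_0>0$. So $V'(0)>0$. Since $V$ decreases linearly at infinity, it has a finite maximum $V^*>0$.

The gain of $\sigma$ over the star is therefore at most $(4V^*+o(1))t^2$. The topology $(13)(24)$ attains $(5V^*+o(1))t^2$. Fix a small $t$, and then give $\sigma^*$ a sufficiently short positive interior edge with split $12|34$. By continuity, there are a quartet $\sigma'$ with topology $(13)(24)$ and positive lengths, and a constant $\delta_0>0$, such that

$$F(\sigma')\ge F_{12}+\delta_0,\tag{18}$$

where $F_{12}$ is the maximum of $F$ on $(12)(34)$.

Now take any dense sequence. Join each of its trees to the midpoint of the interior edge of $\sigma^*$, by an edge whose length is the logarithm of that tree's length. The new sequence is dense. Write $X=(X',X'')$, where $X''$ is the pattern on the four new taxa.

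Let $\tau\in\mathcal I$ have the true topology, and let $\sigma$ be its restriction to the four taxa. Let $S'$ and $p'_j$ be the pattern probabilities and category posteriors that $\tau$ gives for $X'$ alone.

Making the four new pendant edges infinite is a $\zeta$-step. It lowers the log likelihood per site by at most $\ln16$, and the resulting tree has posteriors $p'_j$. By (12),

$$A':=\mathbb E\big[1-p'_{f(I)}(X')\big]\le2\gamma/\mu .$$

Next, let $\tau^\circ$ be $\tau$ with only the joining edge made infinite. Then $S_{\tau^\circ}$ is the average of $S_\tau$ over $X''$ and its complement. The true joining edge has length tending to infinity, so the law of $X$ is within $o(1)$ in total variation of being invariant under this complementation. Since $0\le S_\tau/S_{\tau^\circ}\le2$,

$$\mathbb E\ln\frac{S_\tau}{S_{\tau^\circ}}\le\mathbb E\frac{S_\tau}{S_{\tau^\circ}}-1=o(1).$$

Furthermore,

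$$\mathbb E\ln S_{\tau^\circ}(X)=\mathbb E\ln S'(X')+\mathbb E\ln\sum_jp'_j(X')P_{r_j\sigma}(X'').\tag{19}$$

Put $w=\sqrt{2\gamma/\mu}$. By Markov's inequality, $1-p'_{f(I)}\le w$ outside an event of probability at most $w$. The last term of (19) is therefore at most

$$\mathbb E\ln\min\big(1,P_{r'_I\sigma}(X'')+w\big)+w\ln(1/w).$$

By compactness, the maximum of this bound over $\sigma$ of topology $(12)(34)$ tends to $F_{12}$ as $\gamma\to0$.

If $\sigma$ is replaced by $\sigma'$, concavity of the logarithm shows that the last term of (19) is at least $F(\sigma')-CA'$. By (18), for small $\gamma$ this tree has a strictly higher likelihood than $\tau$. It is obtained from $\tau$ by a bounded number of TBR moves and edge changes, and these form one $\zeta$-step. □

## Conclusions

Multiple maxima in phylogenetics do not require conflicting signals in the data. Under the four-category gamma model, they arise from perfect data on all sufficiently large trees whose length is carried by short edges. Adding taxa makes each site identify its category more sharply, and this deepens the valleys between allocations.

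Restarting from nearby points does not help. Lemma 4 and Theorem 1(c), applied along a line segment, show that the island contains every tree of the true topology with $\sum_ed(q_e^*\|q_e/x_0)\le\gamma\Lambda/2$. All edges can thus be perturbed at once by a small fixed proportion without escaping.

The theorems do not obstruct a large rescaling of the whole tree, and this suggests an inexpensive precaution. At a reported optimum, one can check whether some rate category has almost no posterior weight, and then restart from the same tree multiplied by several different factors.

The results have limits. They are asymptotic, and we give no explicit tree size at which the islands appear. The best point of an island may have some edges of zero or infinite length. We have held $Q$ at its true value, and we have not determined how often the default starting points of existing programs lead into an island. Finally, our argument needs more than one rate category, so it says nothing about exact data under a single rate.

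## Literature Cited

Banerjee, A., S. Merugu, I. S. Dhillon, and J. Ghosh. 2005. Clustering with Bregman divergences. J. Mach. Learn. Res. **6**:1705–1749.

Brown, J. M., S. M. Hedtke, A. R. Lemmon, and E. M. Lemmon. 2010. When trees grow too long: investigating the causes of highly inaccurate Bayesian branch-length estimates. Syst. Biol. **59**:145–161.

Chor, B., M. D. Hendy, B. R. Holland, and D. Penny. 2000. Multiple maxima of likelihood in phylogenetic trees: an analytic approach. Mol. Biol. Evol. **17**:1529–1541.

Clancy, D., Jr., H. Lyu, and S. Roch. 2025. Likelihood landscape of binary latent model on a tree. arXiv:2501.17622.

Dagan, Y., V. Kandiros, and C. Daskalakis. 2022. EM's convergence in Gaussian latent tree models. *In* Proceedings of the 35th Conference on Learning Theory.

Dinh, V., and F. A. Matsen IV. 2017. The shape of the one-dimensional phylogenetic likelihood function. Ann. Appl. Probab. **27**:1646–1677.

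Felsenstein, J. 1978. Cases in which parsimony or compatibility methods will be positively misleading. Syst. Zool. **27**:401–410.

Ferretti, L., T. Golubchik, F. Di Lauro, M. Ghafari, J. Villabona-Arenas, K. E. Atkins, C. Fraser, and M. Hall. 2024. Biased estimates of phylogenetic branch lengths resulting from the discretised Gamma model of site rate heterogeneity. bioRxiv preprint.

Foroughmand-Araabi, M.-H., and S. Goliaei. 2026. Small maximum likelihood on fixed Cavender–Farris–Neyman trees: an approximation scheme and limits to fully polynomial approximation. arXiv:2611.15784.

Jin, C., Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan. 2016. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *In* Advances in Neural Information Processing Systems 29.

Mossel, E., and S. Roch. 2013. Identifiability and inference of non-parametric rates-across-sites models on large-scale phylogenies. J. Math. Biol. **67**:767–797.

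Rannala, B., T. Zhu, and Z. Yang. 2012. Tail paradox, partial identifiability, and influential priors in Bayesian branch length inference. Mol. Biol. Evol. **29**:325–335.

Rogers, J. S., and D. L. Swofford. 1999. Multiple local maxima for likelihoods of phylogenetic trees: a simulation study. Mol. Biol. Evol. **16**:1079–1085.

Steel, M. 1994. The maximum likelihood point for a phylogenetic tree is not unique. Syst. Biol. **43**:560–564.

van Zwet, W. R. 1964. Convex transformations of random variables. Mathematical Centre Tracts 7. Mathematisch Centrum, Amsterdam.

Yang, Z. 1994. Maximum likelihood phylogenetic estimation from DNA sequences with variable rates over sites: approximate methods. J. Mol. Evol. **39**:306–314.
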